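\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\MM}{{\cal M}}
\newcommand{\GG}{{\cal G}}
\newcommand{\OO}{{\cal O}}
\newcommand{\Mb}{\mathbb{M}_\beta}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Eigenvector Correlator and Green's Function for Complex Symmetric, Complex and Self-Dual Matrices with Smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the relation of Janik, N\"orenberg, Nowak, Papp and Zahed between the diagonal eigenvector correlator and the Green's function holds with an extra factor $\beta/2$, where $\beta=1,2,4$ for complex symmetric, complex and self-dual matrices. We prove it at every point of the complex plane for an arbitrary mean and independent pairs of entries whose densities obey uniform smoothness and moment bounds. For a bounded matrix plus hermitian Gaussian noise of the same class we prove it after integration against a test function. In time-reversal invariant chaotic scattering with extensively many channels, the correlator is therefore half of the value originally predicted.
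\end{abstract}

\section{Introduction}

The non-orthogonality of eigenvectors of a large random matrix is measured by the diagonal correlator $O(z)$, which Chalker and Mehlig~\cite{CM} computed for Ginibre's ensemble. Janik, N\"orenberg, Nowak, Papp and Zahed~\cite{JNNPZ} proposed that in a general ensemble $O(z)=-(N/\pi)\GG_{q\bar q}\GG_{\bar qq}$, where $\GG$ is the generalized Green's function of~\cite{JNPZ}. This rule has been applied, for example, to diffusing matrices~\cite{BGNTW} and to single ring ensembles~\cite{BNST}. Its derivation sends a regulator $\eps$ to zero at fixed $N$ and then factorizes an average. In that limit the average is dominated by a single small singular value, so large-$N$ factorization does not justify the step.

Direct calculations of $O(z)$ exist for several Gaussian models: Ginibre's ensemble~\cite{WS,BD,F18}, the elliptic ensembles~\cite{CFW}, and Ginibre's ensemble with a normal~\cite{GW} or finite-rank~\cite{Z} mean. For centered matrices with independent entries of equal variance, the limiting distribution of an overlap is universal~\cite{Os,Real}. For such matrices with a general mean, the overlaps are known up to factors $N^{\delta}$~\cite{CEHS,EJ}. Transposition symmetry changes the answer. Akemann, Fyodorov and Savin~\cite{AFS} solved the centered complex symmetric Gaussian ensemble. Chen, Xiao and Ryu~\cite{CXR} obtained by replicas an amplitude $\beta/2$ for the three centered Gaussian ensembles (see also~\cite{F26}), and noted that in other models the amplitude has to be determined separately.

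In this paper we prove that the amplitude is $\beta/2$ times the prediction of~\cite{JNNPZ} for two large families in all three classes. In the first family the mean is arbitrary and the pairs $(\MM_{ab},\MM_{ba})$ are independent, with densities obeying uniform smoothness and moment bounds. Variances and correlations may change from pair to pair. The result is uniform in $z$, including edges and points where the spectrum splits. In the second family the mean is bounded, the noise is Gaussian and hermitian, and the result holds after integration over $z$. This family contains the model of open chaotic scattering~\cite{Haake}.

Section~2 defines the three classes and recalls the Gaussian results. Section~3 states the corrected formula and applies it to the models of~\cite{JNNPZ}. Section~4 is a summary. The proofs are in the Appendices.

\section{Three Gaussian matrix models}

Let $N\ge3$. We write $\mathbb M_2$ for the complex $N\times N$ matrices and $\mathbb M_1$ for those with $Y=Y^\#:=Y^T$. The self-dual class $\mathbb M_4$ consists of the complex $2N\times2N$ matrices with $Y=Y^\#:=JY^TJ^{-1}$, where $J={\bf 1}_N\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In this class an entry means a $2\times2$ block. Since $YJ$ is antisymmetric, eigenvalues and singular values come in equal pairs, and we count each pair once. The trace $\tr$ is normalized by $\tr{\bf 1}=1$, and $\|\cdot\|$ is the operator norm.

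Choose a basis $E_\alpha$ of $\Mb$ consisting of hermitian matrices, each supported on one pair of positions $(a,b),(b,a)$, with
\begin{equation}\label{basis}
\tr E_\alpha E_{\alpha'}=\frac{2}{\beta N^2}\,\delta_{\alpha\alpha'} .
\end{equation}
There are $\beta$ basis elements for each $a<b$ and one for $a=b$. They have rank at most $4$ and norm at most $\sqrt{2/N}$. For any square matrix $Y$ of the same size,
\begin{equation}\label{complete}
\sum_\alpha E_\alpha YE_\alpha=(\tr Y){\bf 1}+\frac{\kappa}{N}Y^\#,\qquad \kappa=\frac2\beta-1 .
\end{equation}
The Gaussian model of the class is $X=\sum_\alpha \xi_\alpha E_\alpha$, with independent standard complex Gaussians $\xi_\alpha$. For $\beta=2$ this is Ginibre's ensemble. Standard real Gaussians $h_\alpha$ give the GOE, GUE or GSE matrix $H=\sum_\alpha h_\alpha E_\alpha$.

All random matrices $\MM$ below almost surely have $N$ distinct eigenvalues $\lambda_a$. With $P_a$ the spectral projections, the diagonal correlator is the positive measure
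\begin{equation}\label{Odef}
O(z)=\Big\la\frac1N\sum_{a=1}^NO_{aa}\,\delta(z-\lambda_a)\Big\ra,\qquad O_{aa}=\|P_a\|^2 .
\end{equation}
For $\beta=1,2$ one has $O_{aa}=\la L_a|L_a\ra\la R_a|R_a\ra$ in terms of bi-orthogonal eigenvectors. For $\beta=4$ the definition agrees with that of~\cite{CXR}. For Ginibre's ensemble~\cite{CM,WS},
\begin{equation}\label{exact}
O(z)=\frac1\pi e^{-N|z|^2}\sum_{k=0}^{N-1}(N-k)\frac{(N|z|^2)^k}{k!} .
\end{equation}
Inside the unit disc, the results of~\cite{CM,AFS} and the replica calculation of~\cite{CXR} for $\MM=X$ read
\begin{equation}\label{pure}
O(z)\simeq\frac\beta2\,\frac N\pi\,(1-|z|^2) .
\end{equation}

\section{Corrected formula and results}

Our main result is the large-$N$ relation
\begin{equation}\label{main}
O(z)\simeq-\frac\beta2\,\frac N\pi\,\GG_{q\bar q}\,\GG_{\bar qq},
\end{equation}
valid for the ensembles and in the sense specified below. As in~\cite{JNNPZ}, the functions $\GG_{qq},\GG_{q\bar q},\GG_{\bar qq},\GG_{\bar q\bar q}$ of $(z,\eps)$ are the averaged normalized traces of the four blocks of
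\begin{equation}\label{resolvent}
\hat G=\begin{pmatrix}z-\MM&i\eps\\ i\eps&\bar z-\MM^\dagger\end{pmatrix}^{-1}.
\end{equation}

Consider first $\MM=A+\sum_\alpha\xi_\alpha E_\alpha$ with deterministic $A\in\Mb$ and complex random $\xi_\alpha$. Collect the coordinates belonging to one pair $a\le b$ into a vector $\xi^{ab}$. We assume that these vectors are independent and have $C^\infty$ densities $u_{ab}$ on $\mathbb C^\beta$ (on $\mathbb C$ if $a=b$), with
\begin{equation}\label{smooth}
\int\Big(|\xi|^k+\sum_{j\le k}\Big|\frac{\nabla^ju_{ab}}{u_{ab}}\Big|^k\Big)u_{ab}\,d\xi\le C_k,\qquad k=1,2,\dots,
\end{equation}
for constants $C_k$ independent of $a,b,N$. Examples are centered Gaussians with covariance between two fixed positive multiples of the identity, mixtures of these, and the density proportional to $\exp[-1/(1-|\xi|^2)]$ on the unit ball.

\medskip\noindent{\bf Theorem 1.} {\it Under these assumptions $O$ has a continuous density. For all $A\in\Mb$, $z\in\mathbb C$ and $N^{-1/20}\le\eps\le1$,
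\begin{equation}\label{th1}
\Big|\frac\pi NO(z)+\frac\beta2\,\GG_{q\bar q}\GG_{\bar qq}(z,\eps)\Big|\le C\sqrt\eps ,
\end{equation}
where $C$ depends only on the $C_k$.}

\medskip
In particular, if $\GG(z,\eps)$ converges as $N\to\infty$ for each fixed $\eps$, then $O(z)/N$ converges. Its limit is given by (\ref{main}), with $\eps\to0$ taken last.

When the noise is $X$, the answer is explicit at finite $N$. Define
\begin{equation}\label{yt}
y_t(B)=\inf\{y>0:\ \tr(B^\dagger B+y)^{-1}\le1/t\}.
\end{equation}

\noindent{\bf Theorem 2.} {\it Let $\MM=A+\sqrt t\,X$. There is an absolute constant $C$ such that, for all $A\in\Mb$, $t>0$ and $z\in\mathbb C$,}
\begin{equation}\label{th2}
\Big|\frac\pi NO(z)-\frac\beta2\,\frac{y_t(A-z)}{t^2}\Big|\le\frac Ct\sqrt{\frac{\log N}{N}} .
\end{equation}

The rate is optimal up to the logarithm. Indeed, for Ginibre's ensemble at $|z|=1$, formula (\ref{exact}) makes the left side equal to $e^{-N}N^N/N!\sim(2\pi N)^{-1/2}$.

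Hermitian noise has no density on $\Mb$, and $O$ may then be a singular measure, as it is for $A=0$. In this case we integrate over $z$.

\medskip\noindent{\bf Theorem 3.} {\it Let $\MM=A+H$, where $A\in\Mb$, $\|A\|\le a_0$, and $H$ is the Gaussian hermitian matrix of the same class. Let $f\in C_c^\infty(\mathbb C)$. For $N\ge N_0$ and $N^{-1/50}\le\eps\le1$,
\begin{equation}\label{th3}
\Big|\int f(z)\Big[\frac\pi NO(z)+\frac\beta2\,\GG_{q\bar q}\GG_{\bar qq}(z,\eps)\Big]d^2z\Big|\le C\eps^{1/10},
\end{equation}
where $C$ and $N_0$ depend only on $a_0$ and $f$.}

\medskip
The factor $\beta/2$ arises as follows. Let $x_j$ be the squared singular values of $\MM-z$. The Laplacian of the regularized log-determinant with respect to the matrix entries is
\begin{equation}\label{W}
W_\eps=\frac{\eps^2}{N^2}\Big[\Big(\sum_j\frac1{x_j+\eps^2}\Big)^2+\kappa\sum_j\frac1{(x_j+\eps^2)^2}\Big].
\end{equation}
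We use subharmonicity in the amplitude of the noise to show that $\la W_\eps\ra$ hardly changes between $\eps=0^+$ and small macroscopic $\eps$. At macroscopic $\eps$ the second sum is negligible and the first term factorizes. At $\eps=0^+$ only one $x_j$ contributes, so $W_\eps$ is $1+\kappa=2/\beta$ times its first term. The argument of~\cite{JNNPZ} follows the first term alone, and hence gives the right answer exactly when $\kappa=0$.

We now return to the models of~\cite{JNNPZ}, writing $z=z_1+iz_2$. For $A=0$ and $t=1$ we have $y_1=(1-|z|^2)_+$, so Theorem~2 proves (\ref{pure}) in all three classes. If $A$ is diagonal with $N/2$ levels at each of the real points $\pm a$, then solving (\ref{yt}) at $t=1$ gives
\begin{equation}
\frac\pi NO(z)\to\frac\beta2\Big[\frac12\Big(1+\sqrt{1+16a^2z_1^2}\Big)-|z|^2-a^2\Big]_+ .
\end{equation}
The convergence is uniform in $z$ and $a$, also at $a=1$ where the spectrum splits.

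For the elliptic models take $A=0$ and centered coordinates as in Theorem~1, with $\la\xi_\alpha\bar\xi_{\alpha'}\ra=\delta_{\alpha\alpha'}$, $\la\xi_\alpha\xi_{\alpha'}\ra=\tau\delta_{\alpha\alpha'}$ and $-1<\tau<1$. The limiting Green's function is that of a free elliptic element, whatever the class. Inserting its value from~\cite{JNNPZ} into Theorem~1 gives
\begin{equation}
\frac\pi NO(z)\to\frac\beta2\Big[1-\frac{z_1^2}{(1+\tau)^2}-\frac{z_2^2}{(1-\tau)^2}\Big]_+ .
\end{equation}

The last model is open chaotic scattering~\cite{Haake}, $\MM=H-i\gamma VV^\dagger$ with $\gamma>0$. Here $V$ is an independent $N\times M$ matrix of independent centered Gaussians of variance $1/N$, and $M/N\to\mu\in(0,1)$. With time-reversal invariance both $H$ and $V$ are real, and $\beta=1$. Without it both are complex, and $\beta=2$. We apply Theorem~3 conditionally on $V$. The event that $\|V\|$ exceeds a large constant is exponentially unlikely, and it is negligible by the bound (\ref{apriori}) below. By asymptotic freeness the conditional Green's function at fixed $\eps$ has a deterministic limit, the same for both values of $\beta$. Hence $O/N$ has a weak limit in both cases, and the limit for $\beta=1$ is half of that for $\beta=2$. With the Green's function computed in~\cite{JNNPZ}, the limit inside the eigenvalue domain (where $z_2<0$) is
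\begin{equation}
\frac\pi NO(z)\to\frac\beta2\Big[\frac1{1-\gamma z_2}-\frac{z_1^2}4-\frac14\Big(\frac{\gamma}{1-\gamma z_2}+\frac{\mu}{z_2}+\frac1\gamma\Big)^2\Big].
\end{equation}
For real $H$ and $V$ this is half of the prediction of~\cite{JNNPZ}. That paper reports agreement with simulations, but does not say whether $V$ was real in them. With real $H$ and complex $V$ the matrix is not symmetric, and we do not treat that mixed case.

\section{Summary}

We have proved the relation between the diagonal eigenvector correlator and the off-diagonal Green's function, with the symmetry factor $\beta/2$. It holds pointwise for an arbitrary mean and independent pairs of entries satisfying (\ref{smooth}). It holds after integration over $z$ for a bounded mean and Gaussian hermitian noise. The only spectral input is the Green's function at small fixed $\eps$.

The exponents in Theorems~1 and~3 have not been optimized. Discrete entries, sparse and band matrices, and the real, quaternion-real and chiral Ginibre ensembles lie outside our assumptions.

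\appendix

\section{The regularized determinant}

Throughout, $C$ and $\OO(\cdot)$ have the dependence allowed in the theorem being proved. Test functions $f\in C_c^\infty(\mathbb C)$ may be taken non-negative, and $\int f\cdots$ means integration over $d^2z$.

\subsection{Derivatives and concentration}

For $Y\in\Mb$ and $\eps>0$ put $K=(Y^\dagger Y+\eps^2)^{-1}$, $\tilde K=(YY^\dagger+\eps^2)^{-1}$, $R=KY^\dagger$ and
\[
\ell_\eps=\tr\log(Y^\dagger Y+\eps^2),\qquad m_\eps=\eps\tr K=\tfrac12\partial_\eps\ell_\eps .
\]
The holomorphic and anti-holomorphic derivatives in a direction $E$ are
\[
\partial\ell_\eps=\tr RE,\qquad \partial R=-RER,\qquad \bar\partial R=\eps^2KE^\dagger\tilde K .
\]
Thus $\partial\bar\partial\ell_\eps=\eps^2\tr KE^\dagger\tilde KE\ge0$, and $\ell_\eps$ is subharmonic on every complex line. Write $\partial_\alpha$ for the direction $E_\alpha$, and $\Delta=\sum_\alpha\partial_\alpha\bar\partial_\alpha$. For $\beta\ne2$ we have $\tilde K^\#=K$ and $R^\#=R$. Therefore (\ref{basis}) and (\ref{complete}) give
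\begin{align}
\Delta\ell_\eps&=W_\eps=m_\eps^2+\frac\kappa N\eps^2\tr K^2,\label{d1}\\
-\sum_\alpha\partial_\alpha^2\ell_\eps&=Q_\eps:=(\tr R)^2+\frac\kappa N\tr R^2,\label{d2}\\
\sum_\alpha|\partial_\alpha\ell_\eps|^2&=\frac2{\beta N^2}\big(\tr K-\eps^2\tr K^2\big).\label{d3}
\end{align}
Since $-\frac12\le\kappa\le1$, $\tr K^2\le N(\tr K)^2$ and $\eps^2K\le1$, we have
\begin{equation}\label{Wm}
W_\eps\ge\frac12m_\eps^2,\qquad|W_\eps-m_\eps^2|\le\frac{m_\eps}{N\eps}.
\end{equation}

Now take $Y=\MM-z$ and $g_\eps=\partial_z\ell_\eps=-\tr R$. The block traces of $\hat G$ are $g_\eps,-im_\eps,-im_\eps,\bar g_\eps$. In particular $-\GG_{q\bar q}\GG_{\bar qq}=\la m_\eps\ra^2$.

As a function of $z$, $\ell_\eps$ is subharmonic and equals $\log|z|^2+o(1)$ at infinity. Hence $g_\eps(z)=\int(z-a)^{-1}d\rho_\eps(a)$ for a probability measure $\rho_\eps$. Partial fractions give
\begin{equation}\label{kernel}
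\int fg_\eps^2=\iint k(a,b)\,d\rho_\eps(a)\,d\rho_\eps(b),\qquad k(a,b)=\frac{F(a)-F(b)}{a-b},\qquad F(a)=\int\frac{f}{z-a}.
\end{equation}
The function $F$ is Lipschitz, so $|k|\le C$ and $|\nabla k|\le C/|a-b|$. Also $\tr R^2=-\partial_zg_\eps$, which can be integrated by parts. Uniformly in $\MM$ and $\eps$ we obtain
\begin{equation}\label{Qbound}
\int fQ_\eps=\int fg_\eps^2+\OO(1/N)=\OO(1).
\end{equation}

Changing one row and the corresponding column of $\MM$ changes $\hat G$ by a matrix of bounded rank and of norm at most $2/\eps$. The bounded differences inequality and (\ref{Wm}) then give, whenever the pairs of entries are independent,
\begin{equation}\label{conc}
\|m_\eps-\la m_\eps\ra\|_{L^8}+\|g_\eps-\la g_\eps\ra\|_{L^8}\le\frac C{\sqrt N\eps},\qquad\la W_\eps\ra=\la m_\eps\ra^2+\OO\Big(\frac1{N\eps^2}\Big).
\end{equation}

\subsection{Removing the regulator at fixed $N$}

We show that in the setting of each theorem
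\begin{equation}\label{limit}
\lim_{\eps\to0}\int f\la W_\eps\ra=\frac{2\pi}{\beta N}\int fO .
\end{equation}
In this subsection constants may depend on $N$ and $A$. Put $\omega_\eps(\MM)=\int fW_\eps$ and $U_\eps(\MM)=\int f\ell_\eps$. Let $h$ denote the real coordinates of the noise: the $\re\xi_\alpha,\im\xi_\alpha$ in Theorems~1 and~2, and the $h_\alpha$ in Theorem~3. Let $Z$ be the set of $h$ where the discriminant $D(\MM)=\prod_{a<b}(\lambda_a-\lambda_b)^2$ vanishes.

Off $Z$ we repeat the local calculation of~\cite{JNNPZ}. Near $\lambda_a$ we have $(z-\MM)^{-1}=P_a/(z-\lambda_a)+\OO(1)$. So one $x_j$ equals $|z-\lambda_a|^2O_{aa}^{-1}[1+\OO(|z-\lambda_a|)]$, and the others stay away from zero. From (\ref{W}) and $\int\eps^2(|z|^2/c+\eps^2)^{-2}d^2z=\pi c$ we get
\[
\omega_\eps\to\omega_0:=\frac{2\pi}{\beta N^2}\sum_aO_{aa}f(\lambda_a)
\]
locally uniformly off $Z$. It remains to show that no mass collects on $Z$ or escapes to infinity.

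The real algebraic set $Z$ has codimension at least two. In Theorems~1 and~2 it is a complex hypersurface. In Theorem~3, if $A-A^\dagger$ is a scalar, this is the classical codimension $\beta+1$ of level crossings. Suppose that $A-A^\dagger$ is not a scalar and that $Z$ has codimension less than two. The polynomials $D(A+H)$ and $D(A^\dagger+H)$ are complex conjugate for hermitian $H$. Both vanish on $Z$, so they share an irreducible factor. The factors of $D$ are homogeneous. Comparing terms of top degree, we find an irreducible factor $S$ of $D$ with $S(A+H)=S(A^\dagger+H)$ identically.

The translations preserving $S$ form a complex subspace of $\Mb$, which contains $A-A^\dagger$. It also contains ${\bf1}$, because $D$ is constant in that direction. It is invariant under conjugation by $SO(N)$, $U(N)$ or $USp(2N)$, because this connected group preserves $D$ and hence each factor up to a scalar. For $N\ge3$ the group acts irreducibly on the traceless matrices in $\Mb$. The subspace is therefore all of $\Mb$. Then $S$ is constant, a contradiction.

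We use two facts from potential theory~\cite{AG}. A finite union of smooth submanifolds of codimension at least two, such as $Z$, is polar. The Riesz measure of a locally bounded subharmonic function gives no mass to polar sets.

By (\ref{d1}) and (\ref{d2}), the Laplacian of $U_\eps$ in $h$ is $4\omega_\eps$ for complex noise and $2\omega_\eps-2\re\int fQ_\eps$ for hermitian noise. By (\ref{Qbound}), $\omega_\eps$ is thus at most the Laplacian of $U_\eps+C|h|^2$. These functions decrease to the continuous subharmonic function $U_0+C|h|^2$. Its Riesz measure dominates every vague limit of the positive measures $\omega_\eps\,dh$. Such a limit cannot charge $Z$, so $\omega_\eps\,dh\to\omega_0\,dh$ vaguely.

Finally, $|U_\eps|\le C\log(2+\|\MM\|)$ for $0\le\eps\le1$, with a constant depending only on $f$. Testing against a bump function shows that $\omega_\eps\,dh$ gives mass at most $C\log(2+|h|)$ to the unit cube at $h$. The density $p$ of $h$ is continuous, and the suprema of $p\log(2+|h|)$ over the cubes of a lattice are summable. This follows from (\ref{smooth}) and Sobolev's inequality, applied to each factor of $p$. We may therefore integrate against $p$, which proves (\ref{limit}).

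\subsection{Changing the density}

Since $E_\alpha$ has bounded rank, $\ell_\eps$ grows at most like $(C/N)\log|\xi_\alpha|$ as a function of $\xi_\alpha$. The non-negative function $\partial_\alpha\bar\partial_\alpha\ell_\eps$ therefore has integral at most $C/N$ over the $\xi_\alpha$-plane. In the plane, $\sup|\psi|\le\|\partial_1\partial_2\psi\|_{L^1}$. For any $\psi(\xi)$ with integrable derivatives up to order two, it follows that
\begin{equation}\label{transfer}
\Big|\int\psi\,W_\eps\,d\xi\Big|\le\frac CN\sum_\alpha\big\|\partial_{\re\xi_\alpha}\partial_{\im\xi_\alpha}\psi\big\|_{L^1},
\end{equation}
uniformly in $A$, $z$ and $\eps$.

In Theorems~1 and~2, changing $z$ amounts to translating the density of $\xi$. By (\ref{transfer}) the functions $z\mapsto\la W_\eps\ra$ are bounded and equicontinuous at fixed $N$. Together with (\ref{limit}), this shows that $O$ has a continuous density and that, for every $z$,
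\begin{equation}\label{point}
\lim_{\eps\to0}\la W_\eps\ra=\frac{2\pi}{\beta N}\,O(z).
\end{equation}

\section{Proof of Eq.~(\ref{th2})}

For $B\in\Mb$ define
\[
\Lambda(t,\eps)=\la\ell_\eps(B+\sqrt tX)\ra,\qquad L(t)=\sup_{y>0}\big[\tr\log(B^\dagger B+y)-y/t\big].
\]
By (\ref{d1}), $\partial_t\Lambda=\la W_\eps\ra$. We prove that for all $t,\eps>0$
\begin{equation}\label{key}
\Big|t\la W_\eps\ra-\frac{y_t(B)}t\Big|\le C\Big(\frac\eps{\sqrt t}+\frac{\log N}N\Big)^{1/2}.
\end{equation}
Theorem~2 then follows from (\ref{point}). For $\beta=2$, the diffusion equation for the averaged determinant and the Hopf--Lax expression $L$ appear in~\cite{BGNTW,EKY}. For scalar $B$ the averaged determinant was computed in all three classes in~\cite{AAKP}. Here we bound $\Lambda-L$ from both sides, and then pass to derivatives by convexity, as one does for free energies.

\subsection{Convexity}

The function $\zeta\mapsto\la\ell_\eps(B+\zeta X)\ra$ is subharmonic. It is radial, because $e^{i\theta}X$ has the law of $X$. Hence $\Lambda$ is convex in $\log t$. Since $\Lambda-\log t$ is bounded above as $t\to\infty$, the slope satisfies $0\le t\la W_\eps\ra\le1$. (For $\beta=2$ and $\eps\to0$ this is the bound of~\cite{BKMS}.) By (\ref{Wm}),
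\begin{equation}\label{wegner}
\la m_\eps\ra\le\sqrt{2/t},\qquad0\le\Lambda(t,\eps)-\Lambda(t,0)\le3\eps/\sqrt t .
\end{equation}

The supremum defining $L$ is reached at $y=y_t\in[0,t]$, and $tL'(t)=y_t/t$. The function $y_t$ is continuous in $t$. Where it is positive,
\begin{equation}\label{lip}
0\le\frac{dy_t}{dt}=\frac{[\tr(B^\dagger B+y_t)^{-1}]^2}{\tr(B^\dagger B+y_t)^{-2}}\le1 .
\end{equation}
Thus $y_t$ is $1$-Lipschitz in $t$, and $y_t/t$ is $1$-Lipschitz in $\log t$.

\subsection{Upper bound}

Let $\Pi(Y,y)=\prod_{j=1}^N(x_j+y)=e^{N\ell_{\sqrt y}}$, a polynomial in $Y$, $\bar Y$ and $y$. From (\ref{d1}) and (\ref{d3}),
\[
\Delta\Pi=\Big[Ny(\tr K)^2-y\tr K^2+\frac2\beta\tr K\Big]\Pi=\frac1N\Big(y\partial_y^2+\frac2\beta\partial_y\Big)\Pi .
\]
Averaging over $\sqrt tX$ applies $e^{t\Delta}$, which is a finite sum on polynomials. Evaluating on the monomials $y^k$ at $y=0$ gives
\[
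\la\Pi(B+\sqrt tX,0)\ra=\la\Pi(B,t\Gamma/N)\ra ,
\]
where $\Gamma$ has the Gamma distribution of shape $2/\beta$. With $\vartheta=N/(N+1)$,
\[
\Pi(B,y)\le\vartheta^{-N}\Pi(B,\vartheta y)\le\exp\big[1+NL(t)+N\vartheta y/t\big].
\]
Since $\la e^{\vartheta\Gamma}\ra=(N+1)^{2/\beta}$, Jensen's inequality yields
\begin{equation}\label{upper}
\Lambda(t,0)\le L(t)+\frac{1+2\log(N+1)}N .
\end{equation}

\subsection{Lower bound and conclusion}

For the lower bound we may scale to $t=1$. Let $c=\sqrt{y_1}\le1$, and solve $\dot\eps=-c-1/(2N\eps)$ on $0\le s\le1$ with $\eps(1)=1/N$. Then $c\le\eps(0)\le2$. By (\ref{Wm}),
\[
\frac d{ds}\Lambda(s,\eps(s))\ge\Big\la m_\eps^2-2m_\eps\Big(c+\frac1{N\eps}\Big)\Big\ra\ge-\Big(c+\frac1{N\eps}\Big)^2=-c^2+\frac{2\dot\eps}{N\eps}.
\]
Integration gives $\Lambda(1,1/N)\ge\ell_c(B)-c^2-(2/N)\log2N$, and $\ell_c(B)-c^2=L(1)$. Combining this with (\ref{wegner}) and (\ref{upper}), we have for all $t$
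\[
|\Lambda(t,\eps)-L(t)|\le\delta:=C\Big(\frac\eps{\sqrt t}+\frac{\log N}N\Big).
\]
The slope of a convex function lies between its left and right difference quotients. With step $r\le1$ in $\log t$, and the Lipschitz bound on $y_t/t$, we get $|t\la W_\eps\ra-y_t/t|\le r+C\delta/r$. If $\delta\le1$, the choice $r=\sqrt\delta$ proves (\ref{key}). If $\delta>1$ there is nothing to prove, since both slopes lie in $[0,1]$.

\section{Proof of Eq.~(\ref{th1})}

Suppose that a matrix has the form $\MM_0+\sqrt tX$, with $\MM_0\in\Mb$ independent of $X$. Conditioning on $\MM_0$ in (\ref{key}) gives
\begin{equation}\label{flat}
|\la W_\eps\ra-\la W_{\eps'}\ra|\le\frac Ct\Big(\frac\eps{\sqrt t}+\frac{\log N}N\Big)^{1/2},\qquad0<\eps'\le\eps .
\end{equation}
We compare $\MM$ with two matrices of this form, one below and one above the scale $\eps_1=N^{-1/10}$. The means of the $\xi^{ab}$ are absorbed into $A$.

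\subsection{Below $\eps_1$}

We use the reverse heat flow of Erd\H os, P\'ech\'e, Ram\'irez, Schlein and Yau~\cite{EPRSY}. Let $t=N^{-1/50}$ and $k=201$. For $u=u_{ab}$ put $T_tu=\sum_{j<k}(-t\Delta)^ju/j!$, where $\Delta$ acts on the coordinates $\xi^{ab}$. The derivatives of $u$ vanish almost everywhere on $\{u=0\}$, so (\ref{smooth}) bounds all their $L^1$ norms. From
\[
\frac d{ds}\,e^{s\Delta}T_su=\frac{(-s)^{k-1}}{(k-1)!}\,e^{s\Delta}\Delta^ku
\]
we obtain $\|\nabla^i(e^{t\Delta}T_tu-u)\|_{L^1}\le Ct^k$ for $i\le2$.

Next, $T_tu=(1+t\varphi)u$, where every moment of $\varphi$ under $u$ is bounded. The negative part of $T_tu$ has integral at most $\int|t\varphi|^ku\le Ct^k$. As $\int T_tu=1$, its normalized positive part $\tilde u$ is a probability density with $\|\tilde u-T_tu\|_{L^1}\le Ct^k$. Two derivatives of the heat kernel cost a factor $C/t$. Hence $u'=e^{t\Delta}\tilde u$ satisfies
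\[
\|\nabla^i(u'-u)\|_{L^1}\le Ct^{k-1},\qquad i\le2 .
\]

The matrix $\MM'$ built from the densities $u'_{ab}$ has the form $\MM_0+\sqrt tX$. Apply (\ref{transfer}) to $\psi=\prod u_{ab}-\prod u'_{ab}$, replacing one factor at a time. For every $\eps>0$, the values of $\la W_\eps\ra$ for $\MM$ and $\MM'$ differ by at most $CN^3t^{k-1}=C/N$. Since $t^{-5/4}\eps_1^{1/2}=N^{-1/40}$, (\ref{flat}) for $\MM'$ and (\ref{point}) for $\MM$ give
\begin{equation}\label{below}
\frac{2\pi}{\beta N}O(z)=\la W_{\eps_1}\ra+\OO(N^{-1/40}).
\end{equation}

\subsection{Above $\eps_1$}

Let $\MM''$ be the Gaussian matrix with the same mean and covariance as $\MM$. By (\ref{smooth}) the Fisher information of each $u_{ab}$ is bounded. The Cram\'er--Rao inequality then bounds the real covariance matrix of $\xi^{ab}$ from below. So $\MM''$ has the form $\MM_0+\sqrt{t_0}X$, with a constant $t_0>0$.

Replace the vectors $\xi^{ab}$ by their Gaussian counterparts one at a time, as in Lindeberg's method~\cite{Ch}. Third derivatives of $m_\eps$ in the coordinates of one vector are at most $CN^{-5/2}\eps^{-4}$, because the $E_\alpha$ have bounded rank and norm $\OO(N^{-1/2})$. The first two moments agree. For $\eps\ge\eps_1$, the total change of $\la m_\eps\ra$ is therefore at most $CN^{-1/2}\eps^{-4}\le CN^{-1/10}$. By (\ref{conc}), and (\ref{wegner}) for $\MM''$, the change of $\la W_\eps\ra$ obeys the same bound.

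Now (\ref{flat}) for $\MM''$ gives, for $\MM$ and $\eps_1\le\eps\le1$,
\[
\la W_{\eps_1}\ra=\la m_\eps\ra^2+\OO(\sqrt\eps).
\]
Together with (\ref{below}) this proves Theorem~1, since $N^{-1/40}\le\sqrt\eps$ in the stated range.

\section{Proof of Eq.~(\ref{th3})}

The law of $H$ is not invariant under phases, so convexity is lost. We keep subharmonicity in a complex amplitude and control the angular derivative separately.

Let $\MM=A+\zeta H$, with $\zeta=e^\sigma$, $|\sigma|\le1$ and $t=|\zeta|^2$. Estimates are uniform in $\sigma$ and in $z$ from a fixed large disc around the support of $f$. Define
\[
\Psi_\eps(\sigma)=\int f\la\ell_\eps\ra,\qquad w_\eps=\int f\la W_\eps\ra,\qquad q_\eps=\int f\la Q_\eps\ra .
\]
The functions $\Psi_\eps$, including $\Psi_0$, are continuous and subharmonic. Gaussian integration by parts, with $\partial/\partial h_\alpha=\zeta\partial_\alpha+\bar\zeta\bar\partial_\alpha$, gives
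\begin{equation}\label{stein}
\partial_\sigma\Psi_\eps=|\zeta|^2w_\eps-\zeta^2q_\eps .
\end{equation}
The imaginary part of this derivative involves only $q_\eps$.

\subsection{The Green's function}

Let $N^{-1/9}\le\eps\le1$, $B=A-z+\zeta^2\la g_\eps\ra$ and $\hat\eps=\eps+t\la m_\eps\ra$. We integrate by parts in $\la\hat G^{-1}\hat G\ra={\bf 1}$, as in~\cite{HT}. By (\ref{complete}) and (\ref{conc}),
\[
\begin{pmatrix}-B&i\hat\eps\\ i\hat\eps&-B^\dagger\end{pmatrix}\la\hat G\ra={\bf1}+\OO(N^{-1/2}\eps^{-2})
\]
in operator norm. The inverse of the first matrix has norm at most $1/\eps$. Up to errors $\OO(N^{-1/18}\eps)$ we thus have
\[
\la m_\eps\ra=\hat\eps\tr(B^\dagger B+\hat\eps^2)^{-1},\qquad\la g_\eps\ra=-\tr(B^\dagger B+\hat\eps^2)^{-1}B^\dagger .
\]

The second equation gives $|\la g_\eps\ra|\le C$. Otherwise all singular values of $B$ would exceed $1$, and the right side would have modulus at most $1$. For large $N$ the first equation reads
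\[
t\hat\eps\tr(B^\dagger B+\hat\eps^2)^{-1}=\hat\eps-\tilde\eps,\qquad\eps/2\le\tilde\eps\le2\eps .
\]
It follows that $\hat\eps\le C$ and $\hat\eps^2=y_{t'}(B)$, where $t'=t\hat\eps/(\hat\eps-\tilde\eps)>t$. If $\hat\eps\ge4\sqrt\eps$, then $t'-t\le C\sqrt\eps$ and we use (\ref{lip}). Otherwise $0\le y_t(B)\le\hat\eps^2\le16\eps$. In both cases, with (\ref{conc}),
\begin{equation}\label{dyson}
t^2\la W_\eps\ra=y_t\big(A-z+\zeta^2\la g_\eps\ra\big)+\OO(\sqrt\eps),\qquad\|m_\eps\|_{L^8}+\|g_\eps\|_{L^8}\le C .
\end{equation}

\subsection{Small singular values}

Let $Y=\MM-z$. As a function of one $h_\alpha$, $\det Y$ is a polynomial of degree at most $4$. Its logarithmic derivative $\zeta\,{\rm Tr}\,Y^{-1}E_\alpha$ is a sum of at most four terms $1/(h_\alpha-c)$. Hence $\la|{\rm Tr}\,Y^{-1}E_\alpha|^{1/2}\ra\le C$. Expanding $Y^{-1}\in\Mb$ in the basis gives $\la\|Y^{-1}\|^{1/2}\ra\le N^C$. So $\log(1+\|Y^{-1}\|^2)$ has $L^8$ norm at most $C\log N$.

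The inequality $\log(1+x)\le\frac x{1+x}[1+\log(1+x)]$ gives, for $\eps\le1$,
\[
\ell_\eps-\ell_0\le\eps\,m_\eps\big[1+\log(1+\|Y^{-1}\|^2)\big].
\]
We use this at $\eps=N^{-1/9}$, and integrate $\partial_\eps\ell_\eps=2m_\eps$ above that value. By (\ref{dyson}),
\begin{equation}\label{logdet}
\|\ell_\eps-\ell_0\|_{L^4}\le C\eps,\qquad N^{-1/10}\le\eps\le1 .
\end{equation}

\subsection{Dependence on the regulator}

For $N^{-1/10}\le\eps\le1$ we claim
\begin{align}
|w_\eps-w_{\eps'}|&\le C\eps^{1/2}&&\text{if }N^{-1/10}\le\eps'\le\eps,\label{wH}\\
|q_\eps-q_{\eps'}|&\le C\eps^{1/9}&&\text{if }0<\eps'\le\eps.\label{qH}
\end{align}
Let a superscript $\delta$ denote convolution with a smooth radial probability density supported in the disc of radius $\delta\le1$. For the Cauchy transform $g$ of a probability measure, $\int|g-g^\delta|\,d^2z\le C\delta$ and $|g^\delta|\le C/\delta$. By (\ref{logdet}),
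\begin{equation}\label{moll}
\la|g_\eps^\delta-g_{\eps'}^\delta|\ra\le C\eps/\delta .
\end{equation}
The choice $\delta=\sqrt\eps$ gives $\int f|\la g_\eps-g_{\eps'}\ra|\le C\sqrt\eps$. Definition (\ref{yt}) implies $|y_t(B)-y_t(B')|\le\|B^\dagger B-B'^\dagger B'\|$. Now (\ref{wH}) follows from (\ref{dyson}).

For (\ref{qH}), let $(g,\rho)$ be either $(g_\eps,\rho_\eps)$ or $(g_{\eps'},\rho_{\eps'})$. Test the identity
\[
\pi\rho_{\eps'}=\partial_{\bar z}g_\eps+\partial_z\partial_{\bar z}(\ell_{\eps'}-\ell_\eps)
\]
against a bump function of radius $r\in[\eps,1]$. By (\ref{dyson}) and (\ref{logdet}), the $\rho$-mass of a disc of radius $r$ has $L^4$ norm at most $Cr$. Cover a fixed neighborhood of the support of $f$ by $\OO(r^{-2})$ discs. The largest mass of a disc of radius $r$ centered there then has mean at most $C(r^{-2}r^4)^{1/4}=C\sqrt r$.

Replacing $g$ by $g^\delta$ in (\ref{kernel}) mollifies $k$ in both variables. This changes $k$ by at most $C\min(1,\delta/|a-b|)$. There is no change unless $a$ or $b$ lies within $\delta$ of the support of $f$. Splitting at $|a-b|=r=\sqrt\delta$, we find
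\[
\Big\la\Big|\int f\big[g^2-(g^\delta)^2\big]\Big|\Big\ra\le C\delta^{1/4}\qquad\text{if }\sqrt\delta\ge\eps .
\]
With (\ref{moll}) and (\ref{Qbound}) this gives $|q_\eps-q_{\eps'}|\le C(\delta^{1/4}+\eps/\delta^2+1/N)$. The choice $\delta=\eps^{4/9}$ proves (\ref{qH}).

\subsection{From the angular to the radial derivative}

Put $\eta=N^{-1/50}$, $r=\eta^4$ and $c=\partial_\sigma\Psi_\eta(0)$. Both $W_\eta$ and $Q_\eta$ are quadratic in the blocks of $\hat G$, and $\la\|H\|\ra\le C$. So each term on the right of (\ref{stein}), at $\eps=\eta$, has gradient $\OO(\eta^{-3})$ in $\sigma$. It varies by $\OO(\eta)$ on the disc $|\sigma|\le r$. On this disc, (\ref{wH}) and (\ref{qH}) give
\[
\partial_\sigma\Psi_{\eta^5}=c+\OO(\eta^{1/9}),\qquad\im\partial_\sigma\Psi_{\eps'}=\im c+\OO(\eta^{1/9})\quad(0<\eps'\le\eta).
\]
By (\ref{logdet}), $\Psi_0-\Psi_{\eta^5}=\OO(\eta r)$. Therefore the subharmonic function
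\[
\Theta(\sigma)=\Psi_0(\sigma)-\Psi_0(0)-2\re(c\sigma)
\]
satisfies $|\Theta(\sigma)|\le C\eta^{1/9}|\sigma|$ on the circle $|\sigma|=r$. Letting $\eps'\to0$ in the second estimate gives the same bound on the imaginary diameter.

The function $\re[\sigma\log(er/\sigma)]$ is harmonic in the right half-disc and continuous up to its boundary. It equals $\pi|\sigma|/2$ on the diameter, and $r(\cos\phi+\phi\sin\phi)\ge r$ at $\sigma=re^{i\phi}$. The maximum principle, applied to $\Theta(\sigma)$ and to $\Theta(-\sigma)$, gives
\begin{equation}\label{barrier}
\Theta(\pm s)\le C\eta^{1/9}s\log(er/s),\qquad0<s<r .
\end{equation}

For real $\sigma=s$, derivatives in $s$ can be moved onto the Gaussian density of $e^sH$, which has $\OO(N^2)$ coordinates. The first and second derivatives of this density, divided by the density, have $L^2$ norms $\OO(N)$ and $\OO(N^2)$. Recall that $|U_\eps|\le C\log(2+\|\MM\|)$. It follows that $|\Theta''(s)|\le CN^2$ and that $\Psi_{\eps'}'(0)\to\Psi_0'(0)$, where the derivatives are taken along the real axis. Taking $s=N^{-3}$ in (\ref{barrier}), we get $|\Theta'(0)|\le C\eta^{1/9}\log N$.

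On the other hand, (\ref{stein}) at $\sigma=0$ gives
\[
\tfrac12\Theta'(0)=\lim_{\eps'\to0}\big[w_{\eps'}-w_\eta-\re(q_{\eps'}-q_\eta)\big].
\]
By (\ref{qH}) and (\ref{limit}),
\[
\Big|\frac{2\pi}{\beta N}\int fO-w_\eta\Big|\le C\eta^{1/9}\log N\le C\eta^{1/10}.
\]
For $\eta\le\eps\le1$, (\ref{wH}) and (\ref{conc}) give $w_\eta=\int f\la m_\eps\ra^2+\OO(\sqrt\eps)$. This proves Theorem~3.

The relations (\ref{Qbound}), (\ref{limit}), (\ref{stein}) and the bound on the first derivative of the Gaussian density need no restriction on $\|A\|$. They give, with $C$ depending only on $f$,
\begin{equation}\label{apriori}
\frac1N\int fO\le CN\log(2+\|A\|),
\end{equation}
which is the bound used for the scattering model in Section~3.

\end{document}
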